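\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\asum}{\sideset{}{'}\sum}

\begin{document}

\title{Inattention and the decay of excess volatility in toy markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the excess volatility of the Minority Game survives if each of $N$ price taking agents independently fails to record each round with probability $\epsilon\in(0,1/2]$. Without public information none survives: for all increasing choice rules with limits $\pm1$, the expected fraction of rounds spent in optimal Nash equilibria tends to one. For logit agents with zero priors and any fixed learning rate, the volatility per agent over $T$ rounds is then of order $(N/\epsilon T)^{1/3}$, in the range $1\ll\epsilon T/N\ll(N/\log N)^3$. With $P$ information states and two strategies per agent, the long run volatility is at most $P^2$, whatever $N$ is, provided the strategies allow an unpredictable market. For typical random strategies, random information, small $\alpha=P/N$, zero priors and infinite learning rate, the volatility per agent is at least of order $1/\alpha$ when $\epsilon=0$. When $\epsilon>0$ it is at most of order $\alpha\log^3(1/\alpha)$ after $N/(\epsilon\alpha^3)$ rounds.
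\end{abstract}

\section{Introduction}

In the El Farol problem \cite{Arthur} and in the Minority Game (MG) \cite{CZ}, $N$ agents repeatedly try to take the less popular of two actions. The mean square imbalance $\sigma^2$ between the two sides measures what they waste, and plays the role of volatility. When the number $P$ of information states is small compared with $N$, agents move in crowds and $\sigma^2$ becomes very large \cite{Savit}.

Marsili and Challet \cite{MC} traced this excess volatility to two traits of the agents: they ignore their market impact, and they react too strongly. In the game without information, identical price takers produce $\sigma^2\ge N$, and $\sigma^2\propto N^2$ above a critical learning rate. Agents who correct for their impact reach instead a Nash equilibrium with $\sigma^2\le1$.

That analysis contains a third assumption, namely that every agent records every round. Here we keep the agents naive and reactive, and let all of them trade at all times. We only allow each of them to skip the update of his or her score with a small probability $\epsilon$. Can price takers then reach the equilibria that seemed reserved for more sophisticated agents? How much volatility is left, and how fast does the rest go away?

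Two lines of earlier work suggest that $\epsilon$ matters. First, the crowded phase has conserved quantities, and its volatility is lower when the initial scores are widely spread \cite{GMS,HC,MC2,WLG}. Second, simulations show that private randomness weakens crowds. Yip {\em et al.} \cite{Yip} found that agents who join the game at random, and keep scores only when they join, do better than the others. Galla and Sherrington \cite{GS} found a gradual reduction of volatility when strategies are revised at random times. Closest to our subject, Mosetti {\em et al.} \cite{MCS} saw fluctuations drop discontinuously when activity is made random, and Kawamata \cite{Kaw} found that agents with short histories are most efficient when their probability of misperceiving the winning side is positive but tends to zero. A singular limit has therefore been observed in related models. We know of no earlier result which identifies the limiting behavior, bounds the remaining volatility or gives the law of its decay.

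We prove the following.
\begin{enumerate}
\item Without information, inattentive price takers play optimal Nash equilibria in a fraction of the rounds which tends to one. With information, the long run volatility has a bound independent of $N$, provided the strategies allow an unpredictable market. The bound is $P^2$ in general, and $P/(1-\alpha\Gamma/2)$ for logit agents with learning rate $\Gamma<2/\alpha$, where $\alpha=P/N$.
\item For logit agents with a fixed finite $\Gamma$, bounded priors, such strategies and small $\alpha$, the volatility per agent decays at least as fast as $(N/\epsilon T)^{1/3}$, down to order $\alpha\log(1/\alpha)$. Without information and with zero priors, the exponent $1/3$ is exact.
\item For typical random strategies, random information and small $\alpha$, crowds dissolve within $N/(\epsilon\alpha^3)$ rounds even if $\Gamma=\infty$. Starting from zero priors, $\sigma^2/N$ falls from at least order $1/\alpha$ at $\epsilon=0$ to at most order $\alpha\log^3(1/\alpha)$.
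\end{enumerate}
The first two results hold for any information process, including real histories.

The mechanism is that a missed round displaces an agent from the crowd by an amount proportional to the imbalance in that round. Volatility thus disperses the crowds which cause it. After defining the model we study the long run, where the argument is elementary. We then turn to finite times and to fast learning, and end with the limits of the results.

\section{The model}

We use the notation of \cite{MC}. Public information is an integer $\mu\in\{1,\dots,P\}$, with $P\le N$. Agent $i$ has two strategies $s_i=\pm1$, which prescribe the actions $\omega_i^\mu+s_i\xi_i^\mu\in\{\pm1\}$. In particular $\xi_i^\mu\in\{0,\pm1\}$. For $m\in[-1,1]^N$ put
\[
A^\mu(m)=\Omega^\mu+\xi^\mu\cdot m,\qquad \Omega^\mu=\sum_i\omega_i^\mu ,
\]
so that $|A^\mu(m)|\le N$. The table of strategies is {\em balanced} if there is $m^*\in[-1,1]^N$ with $A^\mu(m^*)=0$ for all $\mu$. This says that the predictability $H$ can vanish. According to the replica solution \cite{CMZ}, random tables are balanced for $\alpha<\alpha_c=0.3374\ldots$; we shall prove it for small $\alpha$.

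Round $t$ has three stages. First $\mu(t)$ is announced. Unless otherwise stated, it may depend in any way on the past and on external randomness. Next the agents draw $s_i(t)=\pm1$ independently, with means
\[
m_i(t)=\chi_i(\Delta_i(t)),
\]
and the outcome is the integer $A(t)=A^{\mu(t)}(s(t))$. Each $\chi_i$ is nondecreasing, with limits $\pm1$ at $\pm\infty$. {\em Logit} agents have $\chi_i(x)=\tanh\Gamma x$, and $\Gamma=\infty$ stands for $\sign x$, with $\sign 0=0$. Finally the scores are updated:
\begin{equation}
\Delta_i(t+1)=\Delta_i(t)-b_i(t)\,\xi_i^{\mu(t)}\frac{A(t)}{N}.
\label{learn}
\end{equation}
The $b_i(t)$ are independent of each other and of all that came before. They equal $0$ with probability $\epsilon$ and $1$ with probability $p=1-\epsilon$. The naive agents of \cite{MC} have $\epsilon=0$. Except when comparing with them, we assume $0<\epsilon\le1/2$, and we put $q=\epsilon(1-\epsilon)\ge\epsilon/2$. The priors $\Delta_i(0)$ are fixed numbers.

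We write $\avg{\ldots}$ for the expectation with a fixed table, and $\avg{\ldots}_t$ for the expectation conditional on everything up to the announcement of $\mu(t)$. The quantity of interest is
\[
\sigma_T^2=\frac{\Sigma}{T},\qquad \Sigma=\sum_{t<T}\avg{A(t)^2}.
\]
Agent $i$ is {\em active} in round $t$ if $\xi_i^{\mu(t)}\ne0$. A primed sum runs over active agents. Thus
\begin{equation}
\avg{A^2}_t=\avg{A}_t^2+\nu(t),\qquad \nu(t)=\asum_i\,[1-m_i(t)^2].
\label{var}
\end{equation}

The model {\em without information} is the case $P=1$, $\omega_i=0$, $\xi_i=1$, which is balanced with $m^*=0$. The payoff of agent $i$ is then $-s_iA/N$, and a switch is profitable exactly when $s_iA>1$. The pure Nash equilibria are therefore the profiles with $|A|\le1$. They are optimal, in the sense that they minimize $A^2$. For $\epsilon=0$, agents with the same rule and prior keep a common value $m(t)$, so that $\avg{A^2}_t=N+N(N-1)m(t)^2\ge N$ forever.

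\section{Naive agents in the long run}

In this section $T\to\infty$ with all other parameters fixed.

\subsection{A balance inequality}

Let $\psi:\mathbb R\to[-1,1]$ be a nondecreasing Lipschitz function with $\kappa_\psi=\int|\psi(x)-\sign x|\,dx<\infty$. It need not be the rule that the agents use. Define
\[
\tilde A(t)=A^{\mu(t)}\big(\psi(\Delta_1(t)),\dots,\psi(\Delta_N(t))\big),\qquad
D(t)=\asum_i\ \sup_{|x-\Delta_i(t)|\le1}\psi'(x).
\]
{\em For every balanced table,}
\begin{equation}
\sum_{t<T}\avg{A\tilde A}\le 2N\sum_i\big(2|\Delta_i(0)|+\kappa_\psi\big)+\frac1{2N}\sum_{t<T}\avg{A^2D}.
\label{balance}
\end{equation}

This is the usual potential estimate of mirror descent \cite{NY}. Take
\[
\Phi=\sum_i\int_0^{\Delta_i}[\psi(x)-m_i^*]\,dx,\qquad -N\kappa_\psi\le\Phi\le2\sum_i|\Delta_i| .
\]
Balance gives $\tilde A=\sum_i\xi_i^\mu[\psi(\Delta_i)-m_i^*]$. No score moves by more than $1$ in a round. By Taylor's formula, the increment of $\Phi$, averaged over the $b_i$, is at most $p\,[-A\tilde A/N+A^2D/2N^2]$. Summing over $t$ and using $p\ge1/2$ yields Eq.~\eqref{balance}.

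\subsection{At most $P$ undecided agents}

Fix $R\ge1$, and let $n_R(t)$ be the number of active agents with $|\Delta_i(t)|\le R$. {\em For every table, a nonzero outcome rarely involves more than $P$ such agents:}
\begin{equation}
\sum_{t<T}\Prob\{A(t)\ne0,\ n_R(t)>P\}=O(\sqrt T).
\label{excl}
\end{equation}

To see this, take a set $I$ of $P+1$ agents. Their vectors $(\xi_i^\mu)_\mu\in\mathbb R^P$ are linearly dependent.\footnote{The same count of dimensions underlies the rounding argument of Beck and Fiala \cite{BF}, and it produces the conserved quantities of the MG at $\epsilon=0$ \cite{MC2}.} So there are weights $\beta_i$, $i\in I$, with $\sum|\beta_i|=1$ and $\sum\beta_i\xi_i^\mu=0$ for all $\mu$. The quantity $G=\sum\beta_i\Delta_i$ has increments
\[
G(t+1)-G(t)=\frac{A(t)}N\sum_{i\in I}\beta_i\,\xi_i^{\mu(t)}\,[p-b_i(t)] .
\]
Given the past, $\mu(t)$ and $s(t)$, they are centered and bounded by $1$. Suppose that $A(t)\neq0$ and that all agents of $I$ are counted in $n_R(t)$. Then $|G(t)|\le R$, and the increment has variance at least $q\sum\beta_i^2/N^2$.

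The function $\sqrt{1+G^2}$ is convex, and uniformly convex on $[-R-1,R+1]$. Its conditional mean increment is thus always nonnegative, and it exceeds a positive constant in the rounds just described. Its mean at time $T$ is at most $\sqrt{1+G(0)^2+T}$. The expected number of such rounds is therefore $O(\sqrt T)$. Summing over the finitely many sets $I$ gives Eq.~\eqref{excl}.

Together, the two estimates imply that {\em for every balanced table, all rules and all priors,}
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\avg{A^2-P|A|}\le0 .
\label{main}
\end{equation}

We use $\psi(x)=\max\{-1,\min\{1,x/R\}\}$, for which $D\le N/R$. Call a round regular if every agent with $|\Delta_i|>\sqrt R$ plays $s_i=\sign\Delta_i$. The probability that a round is not regular is at most some $\delta_R$, independent of $t$, which vanishes as $R\to\infty$.

In a regular round $s_i=\psi(\Delta_i)$ if $|\Delta_i|>R$, and $|s_i-\psi(\Delta_i)|\le1+R^{-1/2}$ for all $i$. If also $n_R\le P$, then $|A-\tilde A|\le P(1+R^{-1/2})$, and so
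\[
A^2-P|A|\le A\tilde A+NP/\sqrt R .
\]
This inequality also holds when $A=0$, and it never fails by more than $2N^2$. By Eqs.~\eqref{balance} and \eqref{excl}, the left side of Eq.~\eqref{main} is at most $N^2/2R+NP/\sqrt R+2N^2\delta_R$. Now let $R\to\infty$.

\subsection{The model without information}

{\em Without information, for all rules and priors, the expected fraction of rounds in which the agents play an optimal Nash equilibrium tends to one. In particular}
\begin{equation}
\lim_{T\to\infty}\sigma_T^2=\begin{cases}0,&N\text{ even},\\ 1,&N\text{ odd}.\end{cases}
\label{nash}
\end{equation}

For $P=1$, the quantity $A^2-|A|$ in Eq.~\eqref{main} vanishes if $|A|\le1$ and is at least $2$ otherwise. Hence rounds with $|A|\ge2$ have vanishing expected frequency. Eq.~\eqref{nash} follows because $A$ is bounded and has the parity of $N$.

These price takers do as well as the agents of \cite{MC} who account for their impact. Unlike them, they need not select one equilibrium. {\em If $|\chi_i|<1$ everywhere for all $i$, then almost surely every difference $\Delta_i-\Delta_j$, $i\ne j$, is unbounded above and below.} In this case $A\ne0$ has positive probability in every state, and the state does not change while $A=0$. So $A\ne0$ infinitely often. In each such round $\Delta_i-\Delta_j$ moves by at least $1/N$ with probability $2q$. It is thus a martingale with bounded increments which does not converge, and such a martingale oscillates between $\pm\infty$. In particular we cannot have $m_i\to1$ and $m_j\to-1$.

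\subsection{The MG with information}

{\em For every balanced table, information process, rules and priors,}
\begin{equation}
\limsup_{T\to\infty}\sigma_T^2\le P^2 .
\label{Psq}
\end{equation}
{\em If the agents are logit with $\alpha\Gamma<2$, then also}
\begin{equation}
\limsup_{T\to\infty}\sigma_T^2\le\frac{P}{1-\alpha\Gamma/2}.
\label{Plin}
\end{equation}

Eq.~\eqref{Psq} follows from Eq.~\eqref{main} and $2P|A|\le A^2+P^2$. For logit agents take $\psi=\chi_i$. Then $\tilde A=\avg A_t$, and Eq.~\eqref{var} gives
\begin{equation}
\avg{A\tilde A}=\avg{A^2}-\avg\nu .
\label{own}
\end{equation}
We have $\nu\le n_R+\delta'_R$ and $D\le\Gamma n_R+\delta_R'$, with $\delta'_R\to0$ as $R\to\infty$. Rounds with $n_R>P$ contribute only $O(\sqrt T)$ to $\sum\avg{A^2D}$, by Eq.~\eqref{excl}. The same is true of $\sum\avg\nu$, because $\nu\le\avg{A^2}_t$. So Eq.~\eqref{balance} becomes
\[
\Sigma\le(P+\delta_R')\,T+\frac{\Gamma P+\delta'_R}{2N}\,\Sigma+O(\sqrt T).
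\]
Letting $T\to\infty$ and then $R\to\infty$ proves Eq.~\eqref{Plin}.

The critical learning rate found in \cite{MC} tends to $4$ as $\alpha\to0$. For small $\alpha$, Eq.~\eqref{Plin} therefore reaches far into the region which is turbulent at $\epsilon=0$.

\section{How fast crowds disperse}

The constant hidden in Eq.~\eqref{excl} may be exponentially large in $N$. We now obtain bounds which are uniform in $N$ and $\epsilon$. We write
\[
\theta=\frac{\epsilon T}{N},\qquad \ell=\log\frac e\alpha,\qquad g(x)=\frac1{1+x^2},
\]
and count undecided agents by
\[
n(t)=\asum_i g(\Delta_i(t)).
\]
The letters $C$ and $c$ denote positive constants which may change from line to line. They are absolute, except in Sections \ref{finite} and \ref{sharp}, where they depend on $\Gamma$.

Split each score as $\Delta_i=x_i+M_i$, where
\[
x_i(t)=\Delta_i(0)-\frac pN\sum_{t'<t}\xi_i^{\mu(t')}A(t').
\]
Given the past, $\mu(t)$ and $s(t)$, the increments of $M_1,\dots,M_N$ are independent, centered and bounded by $1$. Their accumulated variances are
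\[
V_i(t)=\sum_{t'<t}(\xi_i^{\mu(t')})^2\,v(t'),\qquad v(t)=\frac{qA(t)^2}{N^2}\le\frac14 .
\]

A heuristic argument tells us what to expect. Scores spread over a width $\sqrt V$ leave about $N/\sqrt V$ agents undecided. If they set the size of $A^2$, then $dV/d\theta\sim V^{-1/2}$ and $\sigma^2/N\sim\theta^{-1/3}$. The difficulty is that $x_i$ and $V_i$ depend on the noise of all agents, so the market might steer many scores to zero together. It has, however, only $2P$ parameters with which to steer. We shall control all their values at once.

\subsection{Two comparison functions}

We first correct the heat kernel so that it can be used with discrete steps of unpredictable size.\footnote{This is a form of Lindeberg's method for martingales; compare \cite{Bolt}.} With $\zeta=x/\sqrt w$, let
\[
u_\pm(w,x)=w^{-1/2}e^{-\zeta^2/2}\pm w^{-3/4}\big[g(\zeta)-Ke^{-\zeta^2/2}\big].
\]
{\em There are absolute constants $K\ge1$ and $w_1$ such that, for $w\ge w_1$, all $x$, and every centered random variable $X$ with $|X|\le1$ and variance $v$,}
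\begin{equation}
\avg{u_+(w-v,x+X)}\le u_+(w,x),\qquad \avg{u_-(w-v,x+X)}\ge u_-(w,x).
\label{barrier}
\end{equation}

Differentiation gives
\[
\pm\big(\partial_w-\tfrac12\partial_x^2\big)u_\pm
=w^{-7/4}\Big[\tfrac14g(\zeta)-4g(\zeta)^2+4g(\zeta)^3+\tfrac K4e^{-\zeta^2/2}\Big].
\]
The bracket is at least $g(\zeta)/8$ where $g(\zeta)\le1/32$. For large $K$ this also holds on the remaining bounded interval. The derivatives $\partial_x^3u_\pm$, $\partial_w^2u_\pm$ and $\partial_w\partial_x^2u_\pm$ are $O(w^{-2}g(\zeta))$, uniformly on $[w-1,w]\times[x-1,x+1]$. Since $\avg{|X|^3}\le v\le1$, Taylor's formula gives
\[
\avg{u_\pm(w-v,x+X)}-u_\pm(w,x)=-v\big(\partial_w-\tfrac12\partial_x^2\big)u_\pm+O\big(vw^{-2}g(\zeta)\big).
\]
The first term dominates for large $w$, which proves Eq.~\eqref{barrier}.

We take $w_1\ge 1+\max\{K^4,16\}$. Then for $w\ge w_1-1$ we also have
\begin{equation}
w^{-3/4}g(x)\le u_+\le 2w^{-1/2},\qquad
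w^{-1/2}e^{-\zeta^2/2}-w^{-3/4}\le u_-\le\tfrac12e^{-\zeta^2/2}.
\label{sizes}
\end{equation}

\subsection{The number of undecided agents}

{\em For every table, information process, rules and priors, for $r=1,2$, $P\ell\le k\le N$ and all $T$,}
\begin{equation}
\sum_{t<T}\avg{A^2n^r}\le Ck^r\Big[\Sigma+\frac{\ell^{\,r-1}N^4}{\epsilon k^2}\Big].
\label{disp}
\end{equation}

Let $L=\lceil\ell^{\,r-1}(N/k)^2\rceil$. Cut time into blocks, ending each block as soon as the sum of $v(t)$ over it reaches $L$. A block may be infinite. We shall show that the first block $[0,\tau)$ satisfies
\begin{equation}
\Big\langle\sum_{t<\tau}v(t)\,n(t)^r\Big\rangle\le CLk^r .
\label{block}
\end{equation}
Since priors and information are arbitrary, this bound then holds for every block, conditionally on its past. At most $1+\sum_{t<T}v(t)/L$ blocks start before $T$. Hence $\sum_{t<T}\avg{vn^r}\le Ck^r(L+q\Sigma/N^2)$, and multiplying by $N^2/q$ gives Eq.~\eqref{disp}.

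To prove Eq.~\eqref{block}, give each round $t<\tau$ a {\em label} $(\mu,j,y)$. Here $\mu=\mu(t)$, $j_i=\lfloor V_i(t)\rfloor$, and $y_i$ is $\lfloor x_i(t)\rfloor$ truncated to $[-L,L]$. The vectors $(V_i)$ and $(x_i)$ each stay in a fixed affine space of dimension at most $P$. Each of $j$ and $y$ is determined by at most $2NL$ affine inequalities on that space. Now $h\ge P$ affine inequalities on $\mathbb R^P$ have at most $\sum_{a\le P}\binom ha\le(eh/P)^P$ truth patterns. So the labels belong to a fixed set of size at most
\[
\mathcal N=P\,(2eNL/P)^{2P}.
\]
Since $N/k\le1/\alpha$, we have $\log(L+2)\le C\ell$, and so $\log\mathcal N\le CP\ell\le Ck$.

For each label in this set define
\[
Z(t)=\prod_{i:\,\xi_i^\mu\ne0}\Big[1+u_+\big(w_1+j_i+1-V_i(t),\ y_i+M_i(t)\big)\Big],
\]
stopped when some $V_i$ first reaches $j_i+1$. By Eq.~\eqref{barrier} and the independence of the increments, $Z$ is a positive supermartingale. Let $Y\ge0$ be the supremum of $\log[Z(t)/Z(0)]$ over all labels and times. The maximal inequality and a union bound give $\Prob\{Y>\log\mathcal N+a\}\le e^{-a}$. Thus $\avg{Y^r}\le Ck^r$.

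In a round $t<\tau$, consider the $Z$ which carries the label of that round. It has not been stopped, and the first argument of each $u_+$ lies in $(w_1,w_1+1]$. Applying Eq.~\eqref{sizes} to $Z(t)$ and to $Z(0)$, we get
\[
c\,\asum_i g(y_i+M_i(t))\le\log Z(t)\le Y+2\asum_i\,[1+V_i(t)]^{-1/2}.
\]

We return to the true scores with the inequality $g(a+b)\le2(1+b^2)g(a)$. If $|x_i|\le L$, it gives $g(\Delta_i)\le4g(y_i+M_i)$. The agents with $|x_i|>L$ contribute to $n(t)$ at most
\[
Y'=\sum_i\min\Big\{1,\ 2L^{-2}\big(1+\sup_{t<\tau}M_i(t)^2\big)\Big\}.
\]
Within the block $\sum v(t)\le L+1$, so Doob's inequality gives $\avg{Y'}\le CN/L$. Since $Y'\le N$, we have $\avg{(Y')^r}\le CN^r/L$. Using the Cauchy--Schwarz inequality when $r=2$, we arrive at
\[
n(t)^r\le C\Big[Y^r+(Y')^r+N^{r-1}\asum_i\,[1+V_i(t)]^{-r/2}\Big].
\]

Multiply by $v(t)$ and sum over the block. For an active agent $v(t)$ is the increment of $V_i$, so the last term is bounded by an integral:
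\[
\Big\langle\sum_{t<\tau}vn^r\Big\rangle\le C\Big[Lk^r+N^r+N^r\int_0^{L+1}\frac{dV}{(1+V)^{r/2}}\Big].
\]
For $r=1$ the last two terms are at most $CN\sqrt L\le CLk$. For $r=2$ they are at most $CN^2\ell\le CLk^2$. This proves Eq.~\eqref{block}.

\subsection{Finite learning rates}
\label{finite}

{\em For each $\Gamma\in(0,\infty)$ there are $\alpha_\Gamma>0$ and $C$ with the following property. For logit agents with $|\Delta_i(0)|\le1$, any balanced table with $\alpha\le\alpha_\Gamma$, any information process and all $T$,}
\begin{equation}
\frac{\sigma_T^2}{N}\le C\big[\alpha\ell+\theta^{-1/3}+\theta^{-1}\big].
\label{upper}
\end{equation}

Take $\psi=\chi_i$, so that $\nu\le Cn$ and $D\le Cn$. For $0<\lambda\le N$, Eq.~\eqref{var} gives $\nu\le\lambda+\nu^2/\lambda\le\lambda+Cn\avg{A^2}_t/\lambda$. Therefore
\begin{equation}
\sum_{t<T}\Big\langle\nu+\frac{A^2D}{2N}\Big\rangle\le\lambda T+\frac C\lambda\sum_{t<T}\avg{A^2n}.
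\label{noise}
\end{equation}
Combining this with Eqs.~\eqref{balance}, \eqref{own} and \eqref{disp}, we find
\[
\Sigma\le CN^2+\lambda T+\frac{Ck}{\lambda}\Big[\Sigma+\frac{N^4}{\epsilon k^2}\Big].
\]
Put $\lambda=Bk$, with a constant $B\ge1$ so large that $Ck/\lambda\le1/2$. For $\alpha\ell\le k/N\le1/B$ we obtain
\[
\frac{\sigma_T^2}N\le C\Big[\frac kN+\frac{N^2}{k^2\theta}\Big].
\]
Choose $\alpha_\Gamma$ so that $\alpha\ell\le1/B$ for $\alpha\le\alpha_\Gamma$. Then $k/N=\max\{\alpha\ell,\ B^{-1}\min(1,\theta^{-1/3})\}$ gives Eq.~\eqref{upper}.

At $\theta\simeq1$ the bound reads $\Sigma\le CN^2/\epsilon$. Among the first $N/\epsilon$ rounds, the expected number with $|A|\ge\delta N$ is thus at most $C/(\epsilon\delta^2)$, however large $N$ is. In particular this bounds the lifetime of the macroscopic cycle of period two found in \cite{MC} for $\Gamma>2$.

\subsection{The exponent $1/3$ is exact}
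\label{sharp}

{\em For logit agents with $\Gamma\in(0,\infty)$, without information and with $\Delta_i(0)=0$,}
\begin{equation}
c\,\theta^{-1/3}\le\frac{\sigma_T^2}{N}\le C\,\theta^{-1/3}
\qquad\text{whenever}\qquad C\le\theta\le c\Big(\frac N{\log eN}\Big)^3 .
\label{third}
\end{equation}

Here $\ell=\log eN$. The range of $\theta$ is empty unless $N$ is large, and the upper bound follows from Eq.~\eqref{upper}. For the lower bound, note that $x_i=x$ and $V_i=V$ are now common to all agents. Let $1\le L\le c(N/\ell)^2$. We claim that, with probability at least $3/4$,
\begin{equation}
\avg{A^2}_t\ge c_1N/\sqrt L\qquad\text{for all $t$ with }V(t)<L,
\label{floor}
\end{equation}
where $c_1>0$ depends only on $\Gamma$. Put $B=4+1/\Gamma$. We distinguish two cases.

{\em i)} Suppose $|x(t)|\le B\sqrt{1+V(t)}$. Then $j=\lfloor V(t)\rfloor$ and $y=\lfloor x(t)\rfloor$ satisfy $0\le j<L$ and $|y|\le B\sqrt{j+2}+1$. There are at most $CN^3$ such pairs. For each of them,
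\[
Z(t)=\prod_i\Big[1-u_-\big(w_1+j+1-V(t),\ y+M_i(t)\big)\Big],
\]
stopped when $V$ reaches $j+1$, is a positive supermartingale. Enlarge $w_1$ so that $w_1^{-1/4}\le\frac12e^{-(B+1)^2/2}$. Then Eq.~\eqref{sizes} gives $Z(0)\le e^{-cN/\sqrt L}$. With probability at least $7/8$, we have $Z(t)\le CN^3Z(0)$ for all pairs and times.

For the pair belonging to round $t$, each $u_-$ is at most $\frac12\exp[-(y+M_i)^2/(2w_1+2)]$. This is at most $C(1-m_i^2)$, because $|y+M_i-\Delta_i|\le1$. As $u_-\le1/2$, it follows that $Z(t)\ge e^{-C\nu(t)}$. Thus $\nu(t)\ge cN/\sqrt L-C\ell$. This gives the inequality in Eq.~\eqref{floor} if the constant in the restriction on $L$ is small enough.

{\em ii)} Suppose $|x(t)|>B\sqrt{1+V(t)}$. The processes $M_i^2-V$ are orthogonal martingales, whose increments have conditional variance at most $(2|M_i|+1)^2v$. Stopped when $V$ reaches $2^a$, each has second moment at most $C4^a$, by Doob's inequality. The probability that their sum exceeds $N2^{a-1}$ before that time is at most $C/N$. Take a union bound over $a=0,\dots,\lceil\log_2L\rceil$, and use in each round the smallest $a$ with $V<2^a$. For large $N$ we find that, with probability at least $7/8$,
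\[
\sum_iM_i^2\le2N(1+V)\qquad\text{as long as }V<L .
\]
On this event at most $N/8$ agents have $|M_i|>4\sqrt{1+V}$. For all the others, $m_i$ has the sign of $x$ and $|m_i|\ge\tanh1>3/4$. Hence $|\avg A_t|\ge N/2$, which completes the proof of Eq.~\eqref{floor}.

Let $\rho$ be the first round in which $V\ge L$ or $\avg{A^2}_t<c_1N/\sqrt L$. Then
\[
\frac{c_1N}{\sqrt L}\,\avg\rho\le\Big\langle\sum_{t<\rho}A^2\Big\rangle\le\frac{N^2(L+1)}q ,
\]
so $\avg\rho\le C_1NL^{3/2}/\epsilon$ for a constant $C_1$. Take $L=(\theta/4C_1)^{2/3}$, which is allowed in the stated range of $\theta$. By Markov's inequality $\rho\le T$ with probability at least $3/4$. Together with Eq.~\eqref{floor}, this shows that $V(T)\ge L$ with probability at least $1/2$. Therefore $\Sigma=N^2\avg{V(T)}/q\ge N^2L/2\epsilon$. This says $\sigma_T^2/N\ge L/2\theta$, which is the lower bound in Eq.~\eqref{third}.

\section{Fast learning in the MG for small $\alpha$}

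The constants in Eq.~\eqref{upper} depend on $\Gamma$, while the original MG has $\Gamma=\infty$. To cover it we use the standard random setting. The actions $\omega_i^\mu\pm\xi_i^\mu$ are independent fair signs, and $\mu(t)$ is uniform and independent of the past, as in \cite{Cav}.

{\em There are absolute constants $\alpha_0$, $c$ and $C$ such that, for $\alpha\le\alpha_0$, with probability at least $1-C/N$ the table is balanced and has the following two properties.}

{\em i) If $\epsilon=0$, $\Gamma=\infty$ and $\Delta_i(0)=0$, then}
\begin{equation}
\frac{\sigma_T^2}N\ge\frac c\alpha\qquad\text{for all }T\ge2 .
\label{attentive}
\end{equation}

{\em ii) If $0<\epsilon\le1/2$, $|\Delta_i(0)|\le1$ and $\chi_i(x)=\tanh\Gamma_ix$ with any $\Gamma_i\in[1,\infty]$, then}
\begin{equation}
\frac{\sigma_T^2}N\le C\alpha\log^3\frac e\alpha\qquad\text{for all }T\ge\frac N{\epsilon\alpha^3}.
\label{fast}
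\end{equation}

The scaling in Eq.~\eqref{attentive} is well known \cite{Savit,MC2}. We include a proof so that both sides of the comparison are established for the same tables.

\subsection{Random tables}

For $d\in[-1,1]^N$ put $n_d^\mu=\sum_i|\xi_i^\mu d_i|$. We show that, for small $\alpha$ and with probability at least $1-C/N$,
\begin{align}
&\sum_\mu\frac{(\xi^\mu\cdot d)^2}{1+(n_d^\mu/\lambda)^2}\le C\ell\lambda^2
&&\text{for all }d\in[-1,1]^N,\ \lambda\ge P,\label{table1}\\
&\sum_i\Big|\sum_\mu z_\mu\xi_i^\mu\Big|-|z\cdot\Omega|\ge\frac{N|z|}{16}
&&\text{for all }z\in\mathbb R^P,\label{table2}
\end{align}
where $|z|$ is the Euclidean norm. The proofs are standard union bounds. We write $E$ for the average over tables, and use $\sum_{j\ge P}e^{-\ell j}\le2e^{-\ell P}\le1/N$.

First let $d\in\{0,\pm1\}^N$ have $j\ge P$ nonzero entries. The variables $\xi^\mu\cdot d$ are independent, and each is half the sum of $2j$ independent signs. So
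\begin{equation}
E\exp\Big[\frac1{2j}\sum_\mu(\xi^\mu\cdot d)^2\Big]\le2^{P/2}.
\label{mgf}
\end{equation}
There are at most $(2eN/j)^j\le e^{2\ell j}$ such vectors. Outside an event of probability $e^{-\ell j}$, they all satisfy $\sum_\mu(\xi^\mu\cdot d)^2\le8\ell j^2$. A general $d\in[-1,1]^N$ with $h=\sum|d_i|$ is a convex combination of these vectors for $j=\lceil\max(h,P)\rceil$. Hence, with probability at least $1-1/N$,
\begin{equation}
\sum_\mu(\xi^\mu\cdot d)^2\le32\,\ell\,\max(h,P)^2\qquad\text{for all }d\in[-1,1]^N.
\label{rip}
\end{equation}
This already gives Eq.~\eqref{table1} when $h<P$.

Next let $r_0=\lceil24\ell\rceil$. By Hoeffding's inequality, a submatrix of $\xi$ formed by $j\ge P$ agents and $r_0$ values of $\mu$ has more than $jr_0/4$ nonzero entries, except with probability $e^{-jr_0/8}\le e^{-3\ell j}$. There are at most $\binom Nj2^P\le e^{2\ell j}$ such submatrices. So all of them, for all $j\ge P$, have this property with probability at least $1-1/N$.

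Suppose $h\ge P$, and fix any $r_0$ values of $\mu$. The sum of $n_d^\mu$ over them is at least the number of nonzero entries of the $\lfloor h\rfloor$ agents who have the fewest. It therefore exceeds $hr_0/8$. It follows that fewer than $r_0$ values of $\mu$ have $n_d^\mu<h/8$. Each of them contributes at most $\lambda^2$ to Eq.~\eqref{table1}, since $|\xi^\mu\cdot d|\le n_d^\mu$. By Eq.~\eqref{rip}, the others contribute at most $(8\lambda/h)^2\,32\ell h^2$ in total. This proves Eq.~\eqref{table1}.

For Eq.~\eqref{table2}, fix a unit vector $z$. The variables $X_i=|\sum_\mu z_\mu\xi_i^\mu|$ are independent, with $EX_i^2=1/2$ and $EX_i^4\le3/4$. H\"older's inequality gives $EX_i\ge2/5$. Thus $Ee^{-aX_i}\le e^{-2a/5+a^2/4}$ for $a\ge0$, and $\sum X_i\ge N/4$ except with probability $e^{-cN}$.

By Eq.~\eqref{rip} and duality, $\sum X_i$ is a Lipschitz function of $z$ with constant $N\sqrt{32\ell}$. A net of the sphere with $(C\sqrt\ell)^P$ points then shows that $\sum X_i\ge N/8$ for all unit $z$. For small $\alpha$ the probability of failure is still $e^{-cN}$. Finally, $\Omega$ has the law of $(\xi^\mu\cdot d)_\mu$ for $d=(1,\dots,1)$. By Eq.~\eqref{mgf}, $|\Omega|\le N/16$ except with probability $2^{P/2}e^{-N/512}$. This proves Eq.~\eqref{table2}.

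Eq.~\eqref{table2} shows that the compact convex set of vectors $(A^\mu(m))_\mu$, $m\in[-1,1]^N$, has a nonnegative support function. The set therefore contains the origin, and the table is balanced.

\subsection{Attentive agents, $\epsilon=0$}

With zero priors, $\Delta_i=\sum_\mu z_\mu\xi_i^\mu$, where $z(0)=0$ and $z_{\mu(t)}$ changes by $-A(t)/N$ in round $t$. For $\Gamma=\infty$ we have $s_i\Delta_i=|\Delta_i|$. By Eq.~\eqref{table2},
\[
\sum_\mu z_\mu A^\mu(s)=z\cdot\Omega+\sum_i|\Delta_i|\ge\frac{N|z|}{16}.
\]
If $z\ne0$, this implies $\sum_\mu A^\mu(s)^2\ge N^2/256$. Since $\mu(t)$ is independent of $z(t)$ and $s(t)$, we get $\avg{A(t)^2}\ge\Prob\{z(t)\ne0\}\,N^2/(256P)$.

If $z(t)=0$, all agents toss fair coins. At least one is active, again by Eq.~\eqref{table2}, so $z(t+1)\ne0$ with probability at least $1/2$. Hence $\Prob\{z(t)\ne0\}+\Prob\{z(t+1)\ne0\}\ge1/2$ for every $t$, and Eq.~\eqref{attentive} follows.

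\subsection{Inattentive agents, $\epsilon>0$}

We apply Eq.~\eqref{balance} with $\psi=\tanh$, whatever the rates $\Gamma_i$ are. Let $d_i=m_i-\tanh\Delta_i$. Since $\Gamma_i\ge1$, we have $|d_i|\le1-\tanh|\Delta_i|\le g(\Delta_i)$, and so $n_d^{\mu(t)}\le n(t)$. Also $\nu\le n$ and $D\le Cn$, so Eq.~\eqref{noise} holds with an absolute constant.

Now $\tilde A=\avg A_t-\xi^\mu\cdot d$, and Eq.~\eqref{own} is replaced by
\[
\avg{A^2}=\avg{A\tilde A}+\avg\nu+\avg{A\;\xi^\mu\cdot d}.
\]
The new term is the effect of the agents' extra reactivity. For $P\le\lambda\le N$ we bound it by
\[
|A\;\xi^\mu\cdot d|\le\frac{A^2}4\Big(1+\frac{n^2}{\lambda^2}\Big)+\frac{(\xi^\mu\cdot d)^2}{1+(n_d^\mu/\lambda)^2}.
\]
The vector $d$ is fixed before $\mu(t)$ is drawn. By Eq.~\eqref{table1}, the last term has mean at most $C\ell\lambda^2/P$. Eqs.~\eqref{balance} and \eqref{noise} then give
\[
\frac34\Sigma\le CN^2+\frac{C\ell\lambda^2}P\,T+\frac C\lambda\sum_{t<T}\avg{A^2n}+\frac1{4\lambda^2}\sum_{t<T}\avg{A^2n^2}.
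\]

Apply Eq.~\eqref{disp} to both sums with $k=P\ell$. Take $\lambda=Bk$, where $B$ is an absolute constant so large that the resulting multiples of $\Sigma$ add up to at most $\Sigma/4$. For small $\alpha_0$ this respects $\lambda\le N$. We are left with
\[
\frac{\sigma_T^2}N\le C\Big[\alpha\ell^3+\frac1{\alpha^2\ell\,\theta}\Big],
\]
which gives Eq.~\eqref{fast} for $\theta\ge\alpha^{-3}$.

\section{Conclusion}

In the markets studied here, price taking and fast learning sustain crowds only as long as all agents keep the same record of the past. Independent lapses turn the conserved quantities of the crowded phase into martingales driven by the volatility itself. As a result the limits $\epsilon\to0$ and $T\to\infty$ do not commute. Without information, inattention alone leads to optimal Nash equilibria. With random strategies and random information, it replaces the divergence of $\sigma^2/N$ at small $\alpha$ by a quantity which vanishes as $\alpha\to0$.

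Several questions remain. Our finite time bounds with information require small $\alpha$ and are upper bounds only, and we do not know whether their logarithms are needed. The argument also uses the unlimited memory of the scores in Eq.~\eqref{learn}. Agents who discount the past forget their lapses too, and the competition between forgetting and inattention is a natural next problem.

\end{document}
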